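\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\J}{\mathfrak{J}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{\bf Turning Points of the Residual and Past Extropy of Coherent Systems with Exponential Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the residual and past extropy of a coherent system of at most $n$ independent exponential components can be from monotone. If the rates lie in $\{1,\dots,R\}$, where $R\le 2^{\gamma n}$ and $\gamma<1/3$ is fixed, the largest possible number of turning points of the residual extropy has exact order $n\sqrt R$. The same holds for the hazard rate. The maximum is therefore of order $n$ for identical components. For unrestricted rates it lies between $2^{n/6-o(n)}$ and $3^n$. The oscillations that we construct are small and lie in the right tail. In contrast, the past extropy has $O(n^2\log n)$ turning points for all rates. Finally, deciding whether a system of identical exponential components has decreasing residual extropy, or increasing failure rate, is PP-complete, even when every minimal cut set has two elements.
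\end{abstract}

\section{Introduction}

Let $T$ be a lifetime with density function (DF) $f$, cumulative distribution function (CDF) $F$ and survival function $S=1-F$. Write $\lambda=f/S$ for its hazard rate and $\tau=f/F$ for its reversed hazard rate. Lad \emph{et al.} \cite{lad} proposed the extropy $-\frac12\int f^2$ as a companion to Shannon's entropy. Conditioning on the state of the unit at age $t$ gives the residual extropy (REX) of Qiu and Jia \cite{qiu} and the past extropy (PEX, see \cite{kamari}):
\[
\J(T;t)=-\frac{1}{2S^2(t)}\int_t^\infty f^2(x)\,dx,\qquad
\widetilde\J(T;t)=-\frac{1}{2F^2(t)}\int_0^t f^2(x)\,dx .
\]

\begin{definition}
Monotonicity is understood in the weak sense, on $(0,\infty)$.
\begin{itemize}
\item $T$ is DREX if $\J(T;\cdot)$ is decreasing, IPEX if $\widetilde\J(T;\cdot)$ is increasing, and IFR if $\lambda$ is increasing.
\item A \emph{turning point} of a real-analytic function $g$ is a point of $(0,\infty)$ at which $g'$ changes sign. The number of turning points is denoted by $\N(g)$.
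\end{itemize}
\end{definition}

A basic question in reliability is whether a system ages monotonically, and so becomes more predictable, when its components do. Esary and Proschan \cite{ep} showed that $k$-out-of-$n$ systems of independent and identically distributed (i.i.d.) IFR components are IFR, and that general systems need not be. Samaniego \cite{sam} proved that a system preserves the IFR property of i.i.d.\ components exactly when a rational function $\psi$, built from its signature, is increasing. Toomaj \emph{et al.} \cite{toomaj} showed that parallel systems preserve DREX. Kayid \cite{kayid}, whose paper is our starting point, extended this to systems with an increasing signature and an increasing $\psi$, and gave a mirror theorem for IPEX.

These results leave two questions. How irregular can the REX and PEX of a system be when such hypotheses fail? Can the monotone systems be recognized from their structure? We consider both for independent exponential components, so that any ageing is due to the structure alone. We prove the following.
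\begin{enumerate}
\item For at most $n$ components with rates in $\{1,\dots,R\}$, the maxima of $\N(\J)$ and $\N(\lambda)$ both have order $n\sqrt R$. This holds uniformly for $R\le 2^{\gamma n}$, where $\gamma<1/3$ is fixed and $n$ is large (Theorem \ref{thm:main}). The maximum is thus linear in $n$ for identical components and exponential in $n$ for arbitrary rates.
\item For arbitrary rates, $\N(\widetilde\J)=O(n^2\log n)$ (Theorem \ref{thm:past}). So the residual and past measures, whose known theories run in parallel, differ exponentially in this respect.
\item For identical components, recognizing the DREX systems, or the systems with increasing $\psi$, is PP-complete (Theorem \ref{thm:pp}). Unless the polynomial hierarchy collapses, neither property has a characterization that can be verified in polynomial time.
\end{enumerate}

The closest earlier results that we know of concern unboundedness rather than growth. Birnbaum, Esary and Marshall \cite{bem} showed that the lifetimes of such systems are dense among the laws with increasing failure rate average. Graves and Milan \cite{gm} found reliability polynomials with arbitrarily many inflection points; see Brown \cite{brown} for node reliability. On the computational side, evaluating reliability is \#P-hard \cite{valiant,pb}, but this does not settle the difficulty of deciding monotonicity.

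Our main tool is a construction that uses an error-correcting code to place a prescribed integer polynomial, with coefficients of either sign, inside the survival function of a small coherent system. It links the problem to the real zeros of polynomials with restricted coefficients, studied by Bloch and P\'olya \cite{bp}, Schur \cite{schur}, Borwein, Erd\'elyi and K\'os \cite{bek}, and Jacob and Nazarov \cite{jn}. The square root in our result comes from that theory. The successive rounding in Theorem \ref{thm:poly} is in the spirit of \cite{jn} and of sigma--delta quantization \cite{gunturk}.

Section 2 collects facts on coherent systems and on zeros. Section 3 treats the REX and Section 4 the PEX. Section 5 is devoted to the recognition problem, and Section 6 lists what remains open.

\section{Preliminaries}

\subsection{Coherent systems}

We follow the terminology of Barlow and Proschan \cite{barlow}. A path set is a set of components whose functioning makes the system work. A cut set is a set whose failure makes it fail. Deleting the irrelevant components of a nonconstant monotone structure gives a coherent system with the same lifetime.

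From now on, $T$ is the lifetime of a coherent system of $n$ independent exponential components with rates $a_1,\dots,a_n>0$. Then
\begin{equation}\label{eq:S}
S(t)=\sum_{A\text{ path set}}\ \prod_{i\in A}e^{-a_it}\prod_{i\notin A}(1-e^{-a_it})
=\sum_\alpha c_\alpha e^{-\alpha t},\qquad c_\alpha\in\mathbb Z,\quad \sum_\alpha|c_\alpha|\le3^n .
\end{equation}
Here $\alpha$ runs over the distinct sums of nonempty subsets of the rates. For integer rates, $S$ is a polynomial in $z=e^{-t}$.

Let $I_i(t)$ be the probability that the states of the other components at time $t$ make component $i$ critical. Then
\begin{equation}\label{eq:f}
f(t)=\sum_i a_ie^{-a_it}I_i(t)>0,\qquad t>0 .
\end{equation}
By \cite{bem}, the function $-t^{-1}\log S(t)$ is increasing. When all rates equal $1$, the function $\psi$ of \cite{sam,kayid} is given by $\psi(e^t-1)=\lambda(t)$.

\subsection{Counting zeros}

Let $\|P\|$ denote the sum of the absolute values of the coefficients of a polynomial $P$. We use three classical facts.
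\begin{itemize}
\item[(Z1)] (Descartes' rule.) A nonzero real combination of $k$ real exponentials has at most $k-1$ real zeros.
\item[(Z2)] (Schur \cite{schur}.) If $P=\sum_{j=0}^k p_jz^j$ with $p_0p_k\neq0$ has $r$ real zeros, then $r^2\le 4k\log\bigl(\|P\|/\sqrt{|p_0p_k|}\bigr)$.
\item[(Z3)] (Jensen.) If $g$ is analytic with $|g|\le M$ on the unit disc and $g(0)\ne0$, then its zeros $w_j$ satisfy $\sum_j(1-|w_j|)\le\log(M/|g(0)|)$.
\end{itemize}

\section{Results on Residual Extropy}

Put $D(t)=2\int_t^\infty f^2-f(t)S(t)$ and $\Phi=S^2\lambda'=(S')^2-SS''$. Differentiation gives
\begin{equation}\label{eq:D}
\J'(T;t)=-\frac{f(t)}{2S^3(t)}D(t),\qquad D(t)=\int_t^\infty\Phi(x)\,dx .
\end{equation}
Thus $\N(\J)$ and $\N(\lambda)$ count the sign changes of $D$ and $\Phi$, and IFR implies DREX. Substituting \eqref{eq:S}, we obtain
\begin{equation}\label{eq:pairs}
\Phi(t)=-\sum_{\alpha<\beta}c_\alpha c_\beta(\beta-\alpha)^2e^{-(\alpha+\beta)t},\qquad
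D(t)=-\sum_{\alpha<\beta}c_\alpha c_\beta\frac{(\beta-\alpha)^2}{\alpha+\beta}e^{-(\alpha+\beta)t}.
\end{equation}

\begin{example}
For $T=\max(X_1,\min(X_2,X_3))$ with unit rates, $S=z+z^2-z^3$ and $D=z^3(-\frac13+z+\frac15z^2)$. The REX first decreases and then increases.
\end{example}

We begin with the upper bounds.

\begin{theorem}\label{thm:upper}
For arbitrary rates, $\N(\J)\le\N(\lambda)<3^n$. If the rates lie in $\{1,\dots,R\}$, then $\N(\lambda)\le 8n\sqrt R$. If they are equal and $n\ge2$, then $\N(\lambda)\le 2n-4$.
\end{theorem}

\begin{proof}
We may assume $\Phi\not\equiv0$. Suppose that $D$ has alternating signs at $s_0<\dots<s_m$, and put $s_{m+1}=\infty$. The integral of $\Phi$ over $(s_l,s_{l+1})$ has the sign of $D(s_l)$ for $0\le l\le m$. Hence $\N(\J)\le\N(\lambda)$.

Every exponent in \eqref{eq:pairs} has the form $\sum_i e_ia_i$ with $e_i\in\{0,1,2\}$. For unit rates the exponents lie in $\{3,\dots,2n-1\}$. The first and last bounds now follow from (Z1).

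If the rates lie in $\{1,\dots,R\}$, then $\Phi$ is an integer polynomial in $z$ of degree at most $2nR$, and $\|\Phi\|\le 9^n(nR)^2$. Divide it by the largest possible power of $z$ and apply (Z2):
\[
\N(\lambda)^2\le 8nR\log(9^nn^2R^2).
\]
For $R\le9^n$ the logarithm is at most $8n$. For $R>9^n$ we have $\N(\lambda)<3^n<\sqrt R$.
\end{proof}

The next theorem shows that, within a range, monotonicity of the structure places no restriction on the coefficients of $S$ that follow the first one.

\begin{theorem}\label{thm:real}
Let $\mathcal C$ be a family of $k$-subsets of an $N$-set such that $|C\setminus C'|\ge d$ for distinct $C,C'\in\mathcal C$. Let $R,b_1,\dots,b_r$ be positive integers, and put $a=kR+\sum_ib_i$. Let $Q$ be an integer polynomial with $\|Q\|<|\mathcal C|$, each of whose exponents is the sum of a nonempty subset of the $b_i$. Then there is a coherent system of at most $N+2r$ components, with rates in $\{R,b_1,\dots,b_r\}$, such that
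\[
S\equiv z^a\bigl(c+Q(z)\bigr)\pmod{z^{a+Rd}}
\]
for some integer $c\ge1$.
\end{theorem}

\begin{proof}
Regard the $N$-set as a set of components of rate $R$. Take further components $y_i$ and $y_i'$ of rate $b_i$, for $1\le i\le r$, and put $W=\sum_i b_i$.

Write $Q$ as a sum of $\|Q\|$ monomials $\pm z^j$, and assign to each a different set $C\in\mathcal C$. Choose an index set $I$ with $\sum_{i\in I}b_i=j$, and define an increasing event $G_C$ as follows.
\begin{itemize}
\item For $+z^j$, the event is that all $y_i$ work and all $y_i'$ with $i\in I$ work. Its probability is $z^{W+j}$.
\item For $-z^j$, the event is that all $y_i$ with $i\notin I$ work, and that at least one of the sets $\{y_i:i\in I\}$ and $\{y_i':i\in I\}$ works entirely. Its probability is $2z^W-z^{W+j}$.
\end{itemize}
For one more set $C\in\mathcal C$, let $G_C$ be the event that all $y_i$ work. Its probability is $z^W$.

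Let $E_C$ be the event that all components of $C$ work and $G_C$ occurs. The system works if some $E_C$ occurs. The sum of the probabilities of the $E_C$ is $z^a(c+Q(z))$, where $c-1$ is twice the number of negative monomials.

In any state that belongs to two of the events $E_C$, the working components have total rate at least $(k+d)R+W$. The probability of such a state is a polynomial divisible by $z^{a+Rd}$. So all remaining terms of the inclusion--exclusion formula are divisible by $z^{a+Rd}$. Finally, delete the irrelevant components.
\end{proof}

We also need polynomials that have many sign changes and whose coefficients lie in prescribed lattices.

\begin{theorem}\label{thm:poly}
Let $m\ge1$ and $K\ge2$ be integers, let $\sigma\ge1/K$, and let $\omega_0,\dots,\omega_{K-1}\in(0,1]$. Put $s_l=\sigma(1+(l+\frac12)/m)$. There is a polynomial $P=\sum_{j<K}p_jz^j$ with $p_j\in\omega_j\mathbb Z$ such that $\|P\|\le 2Ke^{2m\sigma}$ and
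\[
(-1)^{m-l}P(e^{-s_l})\ \ge\ e^{-4m}-2Ke^{2m\sigma-K\sigma},\qquad 0\le l\le m .
\]
\end{theorem}

\begin{proof}
Put $t_i=\sigma(1+i/m)$ and
\[
B(z)=\prod_{i=1}^m\frac{1-e^{t_i}z}{1-e^{-t_i}z}.
\]
Then $B(0)=1$, and on the unit circle $|B|$ equals the constant $H=e^{\sum t_i}\le e^{2m\sigma}$.

The sign of $B(e^{-s_l})$ is $(-1)^{m-l}$. Since $(1-e^{-x})/x$ is decreasing, for $s,t>0$ we have
\[
\frac{|1-e^{t-s}|}{1-e^{-t-s}}\ge\frac{1-e^{-|t-s|}}{1-e^{-(t+s)}}\ge\frac{|t-s|}{t+s}.
\]
Using $t_i+s_l\le5\sigma$ and $20<e^3$, we get
\begin{equation}\label{eq:B}
|B(e^{-s_l})|\ge\prod_{i=1}^m\frac{|l+\frac12-i|}{5m}\ge\frac{l!\,(m-l)!}{(10m)^m}\ge\frac{m!}{(20m)^m}\ge e^{-4m}.
\end{equation}

Let $V=\sum_{j<K}v_jz^j$. The coefficient of $z^j$ in $BV$ is $v_j$ plus a function of $v_0,\dots,v_{j-1}$. As $\omega_j\le1$, we can choose $v_0,\dots,v_{K-1}\in[1,2)$ in turn so that this coefficient lies in $\omega_j\mathbb Z$. Let $P$ consist of the terms of $BV$ of degree less than $K$.

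By Parseval's identity, the coefficient sequence of $BV$ has Euclidean norm at most $2H\sqrt K$. The Cauchy--Schwarz inequality gives $\|P\|\le2HK$. For $s\ge\sigma$ it also gives
\[
|(BV-P)(e^{-s})|\le\frac{2H\sqrt K\,e^{-Ks}}{\sqrt{1-e^{-2s}}}\le 2HKe^{-K\sigma},
\]
because $1-e^{-2/K}\ge1/K$. Since $V\ge1$ on $(0,1)$, the claim follows from \eqref{eq:B}.
\end{proof}

We can now prove that the bound $8n\sqrt R$ has the right order.

\begin{theorem}\label{thm:main}
Let $0<\gamma<1/3$. There are constants $c_\gamma>0$ and $n_\gamma$ with the following property. For all integers $n\ge n_\gamma$ and $1\le R\le2^{\gamma n}$,
\[
c_\gamma\, n\sqrt R\ \le\ \max\N(\J)\ \le\ \max\N(\lambda)\ \le\ 8n\sqrt R .
\]
The maxima are taken over coherent systems of at most $n$ independent exponential components with rates in $\{1,\dots,R\}$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:upper}, only the first inequality needs proof. Throughout, $n$ is large in terms of $\gamma$ alone.

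\emph{Step 1: the components.} For a small $\varepsilon\in(0,1/100)$ put
\[
N=\lfloor n/3\rfloor,\qquad k=\lfloor N/2\rfloor,\qquad d=2\lceil\varepsilon n\rceil,\qquad K=Rd/2 .
\]
For a given $k$-subset $C$ of an $N$-set, at most $(eN/d)^{2d}$ of the $k$-subsets $C'$ satisfy $|C\setminus C'|<d$. The greedy (Gilbert--Varshamov) choice therefore gives a family $\mathcal C$ as in Theorem \ref{thm:real} with
\[
|\mathcal C|\ge \frac{2^N}{N+1}\Bigl(\frac{eN}{d}\Bigr)^{-2d}
=2^{n/3}\exp\Bigl(-4\varepsilon n\log\frac{e}{6\varepsilon}-o(n)\Bigr).
\]
Since $\gamma<1/3$, we can fix $\varepsilon$ so that, for large $n$,
\begin{equation}\label{eq:eps}
|\mathcal C|\ge2^{\gamma n}e^{2\varepsilon n},\qquad \gamma n+1+d\le n/3 .
\end{equation}
Let $b_1,\dots,b_r$ consist of the powers of two not exceeding $R$, together with $d$ copies of $R$. Their subset sums include every integer in $[1,2K]$. By \eqref{eq:eps}, $N+2r\le n$. The number $a=kR+\sum_i b_i$ is now fixed, and $a,K\le nR$.

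\emph{Step 2: the polynomial.} Put
\[
\sigma=\frac{10}{\varepsilon\sqrt R},\qquad m=\Bigl\lfloor\frac{\varepsilon^2}{20}\,n\sqrt R\Bigr\rfloor .
\]
Then
\begin{equation}\label{eq:sizes}
2m\sigma\le\varepsilon n,\qquad K\sigma\ge10n\sqrt R,\qquad 4m\le n\sqrt R .
\end{equation}
Let $w(j)=j^2/(2a+j)$, and put $\omega_j=w(K+j)/w(2K)$ for $0\le j<K$. The function $w$ is increasing and $w(2K)\le4w(K)$, so $\frac14\le\omega_j\le1$. Also $w(2K)\ge1/(nR)$.

Take $P$ from Theorem \ref{thm:poly} and define
\[
Q(z)=\sum_{j<K}\frac{p_j}{\omega_j}\,z^{K+j}.
\]
This is an integer polynomial, and $\|Q\|\le8nRe^{\varepsilon n}<|\mathcal C|$. Theorem \ref{thm:real} gives a system with $S\equiv z^a(c+Q)\pmod{z^{a+2K}}$ and $c\ge1$.

\emph{Step 3: the sign changes.} In \eqref{eq:pairs}, the only contributing pairs with $\alpha+\beta<2a+2K$ are $\alpha=a$, $\beta=a+K+j$ with $0\le j<K$. The coefficients of the other terms of $D$ have total absolute value at most $9^nnR$. Hence, for $0<z<1$,
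\[
\Bigl|\frac{-D}{c\,w(2K)\,z^{2a+K}}-P(z)\Bigr|\le 9^n(nR)^2z^K .
\]
For large $n$ we have $2Ke^{\varepsilon n}+9^n(nR)^2\le e^{5n}$. By Theorem \ref{thm:poly} and \eqref{eq:sizes}, at $z=e^{-s_l}$,
\[
(-1)^{m-l}\frac{-D}{c\,w(2K)\,z^{2a+K}}\ \ge\ e^{-n\sqrt R}-e^{5n-10n\sqrt R}\ >\ 0 .
\]
So $D$ has alternating signs at $s_0,\dots,s_m$, and $\N(\J)\ge m$.
\end{proof}

\begin{corollary}\label{cor:main}
Consider coherent systems of at most $n$ independent exponential components.
\begin{itemize}
\item[(i)] For identical components, the maxima of $\N(\J)$, $\N(\lambda)$ and $\N(\psi)$ are of order $n$.
\item[(ii)] For arbitrary rates, the maxima of $\N(\J)$ and $\N(\lambda)$ lie between $2^{n/6-o(n)}$ and $3^n$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), take $R=1$. For (ii), take $R=\lfloor2^{\gamma n}\rfloor$ with $\gamma$ arbitrarily close to $1/3$, and use Theorem \ref{thm:upper}.
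\end{proof}

\begin{remark}
The turning points constructed above lie in $[\sigma,3\sigma]$, where $S\le3^ne^{-a\sigma}\le e^{-n\sqrt R}$. Theorem \ref{thm:main} concerns exact monotonicity, as in the definitions of DREX and IFR. It does not say that the oscillations could be detected from data.
\end{remark}

\section{Results on Past Extropy}

Put $\widetilde D(t)=2\int_0^tf^2-f(t)F(t)$ and $\Psi=-F^2\tau'=f^2-f'F$. In analogy with \eqref{eq:D},
\begin{equation}\label{eq:Dt}
\widetilde\J'(T;t)=\frac{f(t)}{2F^3(t)}\widetilde D(t),\qquad \widetilde D(t)=\int_0^t\Psi(x)\,dx .
\end{equation}
Like $D$, the function $\widetilde D$ is a combination of at most $3^n$ exponentials. It nevertheless has few zeros.

\begin{theorem}\label{thm:past}
There is an absolute constant $C$ such that $\N(\widetilde\J)\le Cn^2\log n$ for every coherent system of $n\ge2$ independent exponential components with arbitrary rates.
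\end{theorem}

\begin{proof}
By (Z1) we may assume that $n$ is large. Implied constants are absolute, and $o(1)$ terms tend to zero as $n\to\infty$, uniformly in the system and the rates. Let $\mu$ be the median of $T$. Write
\[
t=e^s,\qquad x_i=a_it,\qquad q_i=1-e^{-x_i},\qquad L(s)=\log F(e^s),\qquad \kappa=L'=t\tau(t).
\]
Derivatives of $L$ and $\kappa$ are taken in $s$. Since $\kappa'/\kappa=1+t\tau'(t)/\tau(t)$, the zeros of $\Psi$ are the points at which $\kappa'=\kappa$.

\emph{Step 1: elementary bounds.} By \eqref{eq:f}, $tf=\sum_ix_ie^{-x_i}I_i$. We have $x_ie^{-x_i}\le q_i$ and $q_iI_i\le F$, so $\kappa\le n$. The Efron--Stein inequality, applied to the indicator of system failure, gives $FS\le\sum_iq_ie^{-x_i}I_i\le tf$. Therefore
\begin{equation}\label{eq:kappa}
\tfrac12\le\kappa(s)\le n,\qquad s\le\log\mu .
\end{equation}
Next, $e^{-x_i}I_i\le\min(e^{-x_i},S)\le e^{-x_i/2}\sqrt S$, so $tf\le n\sqrt S$. By \cite{bem}, $S(t)\le2^{-t/\mu}$ for $t\ge\mu$. Hence $f(t)\le1/(4\mu)$ for $t\ge t^*=\mu(2\log_2n+4)$.

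The Cauchy--Schwarz inequality gives $2\int_0^\mu f^2\ge1/(2\mu)$, so $\widetilde D>0$ on $[t^*,\infty)$. By \eqref{eq:Dt} and Rolle's theorem, it suffices to count the zeros of $\Psi$ in $(0,t^*]$.

\emph{Step 2: the total increase of $\kappa$.} Write $F=\sum_A\pi_A$, where $A$ runs over the cut sets and $\pi_A=\prod_{i\in A}q_i\prod_{i\notin A}e^{-x_i}$. Let $A$ be random with law $\pi_A/F$. Monotonicity of the structure gives $\mathbb P(i\notin A)\le e^{-x_i}$. Put $g(x)=x/(e^x-1)$, which decreases from $1$ to $0$, and
\[
Z_A=\frac{d}{ds}\log\pi_A=\sum_{i\in A}g(x_i)-\sum_{i\notin A}x_i .
\]
Then
\begin{equation}\label{eq:var}
\kappa'=\Var Z_A+\E\,\frac{dZ_A}{ds},\qquad
\sum_i\Bigl(\frac{d}{ds}g(x_i)-x_ie^{-x_i}\Bigr)\le\E\,\frac{dZ_A}{ds}\le0 .
\end{equation}
The lower bound has integral $-2n$ over $s\in\mathbb R$. As $0\le\kappa\le n$, it follows that
\begin{equation}\label{eq:tv}
\int_{\mathbb R}\max(\kappa',0)\,ds\le3n .
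\end{equation}

\emph{Step 3: few intervals contain zeros.} Divide $(-\infty,\log\mu]$ into unit intervals. We claim that $O(n\log n)$ of them contain a zero of $\Psi(e^s)$.

Only $O(n\log n)$ intervals come within $2\log n+1$ of some point $-\log a_i$. Let $s$ be a zero in any other interval. Throughout $[s-1,s+1]$, each component is either slow, with $x_i\le n^{-2}$, or fast, with $x_i\ge n^2$. Take the law of $A$ at the point $s$. By \eqref{eq:kappa} and \eqref{eq:var},
\[
\Var Z_A\ge\kappa'(s)=\kappa(s)\ge\tfrac12 .
\]
Let $Y$ be the number of slow components in $A$. Let $G$ be the event that $A$ contains all fast components, so that $\mathbb P(G^c)\le ne^{-n^2}$. Since $0\le1-g(x)\le x$,
\begin{equation}\label{eq:ZY}
|Z_A-Y|\le\sum_{i\text{ slow}}x_i+\sum_{i\text{ fast}}\bigl(g(x_i)+x_i\mathbf 1_{\{i\notin A\}}\bigr).
\end{equation}
The right side is $o(1)$ in $L^2$. As $0\le Y\le n$, we obtain $\Var(Y\mid G)\ge\frac12-o(1)$.

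On $G$, the right side of \eqref{eq:ZY} is $o(1)$ throughout $[s-1,s+1]$. So $\pi_A(s\pm1)=\pi_A(s)e^{\pm Y+o(1)}$ on $G$. If $Y'$ is an independent copy of a bounded variable $Y$, then $\E e^Y\,\E e^{-Y}=\E\cosh(Y-Y')\ge1+\Var Y$. Applying this conditionally on $G$ gives
\[
e^{L(s+1)+L(s-1)-2L(s)}\ge(1-o(1))\,\E[e^Y\mid G]\,\E[e^{-Y}\mid G]\ge\tfrac43 .
\]
Thus $\int_{s-1}^{s+1}\max(\kappa',0)\ge\log\frac43$. By \eqref{eq:tv}, such zeros occur in only $O(n)$ intervals. This proves the claim.

\emph{Step 4: zeros near an anchor.} Call $s_0\le\log\mu$ an \emph{anchor} if $|\kappa'(s_0)/\kappa(s_0)-1|\ge1/n$. We claim that if $s_0$ is an anchor and $\ell\ge0$, then $\Psi(e^s)$ has $O(ne^\ell)$ zeros in $[s_0,s_0+\ell]$.

Rescale time so that $s_0=0$. By \eqref{eq:kappa}, $|\Psi(1)|\ge F^2(1)/(2n)$. For complex $\zeta$ with $\operatorname{Re}\zeta\ge0$, we have $|e^{-a_i\zeta}|\le1$ and
\[
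|1-e^{-a_i\zeta}|\le\min(2,a_i|\zeta|)\le4|1+\zeta|\,(1-e^{-a_i}).
\]
Every cut set $A$ satisfies $\prod_{i\in A}(1-e^{-a_i})\le F(1)$. Hence $|F(\zeta)|\le8^n|1+\zeta|^nF(1)$.

By Cauchy's estimates on discs of radius $\frac12$, the function $\Psi(\zeta)/(1+\zeta)^{2n}$ is bounded by $e^{O(n)}F^2(1)$ on the half-plane $\operatorname{Re}\zeta>\frac12$. The map $w=1-1/\zeta$ sends this half-plane onto the unit disc, and it sends $[1,e^\ell]$ onto $[0,1-e^{-\ell}]$. The claim now follows from (Z3).

\emph{Step 5: the count.} A zero is not an anchor. Consider a maximal subinterval of $(-\infty,\log\mu]$ without anchors, and let $\ell$ be its length. On it $(\log\kappa)'\ge1-1/n$, so \eqref{eq:kappa} gives $(1-1/n)\ell\le\log(2n)$. Thus $e^\ell=O(n)$, and the left endpoint is an anchor. The zeros fall into three groups.
\begin{itemize}
\item If $\ell\ge1$, then $\kappa$ increases across the subinterval by at least $\frac12(e^{(1-1/n)\ell}-1)$, which is at least a constant times $e^\ell$. By \eqref{eq:tv}, the sum of $e^\ell$ over these subintervals is $O(n)$. By Step 4 they contain $O(n^2)$ zeros in total.
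\item Every other zero in $(-\infty,\log\mu]$ lies within distance $1$ to the right of an anchor. In a unit interval of Step 3, apply Step 4 with $\ell=2$ to the anchor of the leftmost such zero. This gives $O(n)$ such zeros per interval, and $O(n^2\log n)$ in total.
\item The last anchor $s_0$ satisfies $t^*e^{-s_0}=O(n\log n)$. By Step 4 there are $O(n^2\log n)$ zeros with $\mu\le t\le t^*$.
\end{itemize}
Adding the three bounds completes the proof.
\end{proof}

The following example shows that the number of turning points of the PEX can grow at least linearly.

\begin{example}\label{ex:past}
Connect $k$ blocks in series. Block $i$ is a parallel system of one component of rate $\varepsilon\theta^{4i}$ and four components of rate $\theta^{-2i}$. As $\varepsilon\to0$, uniformly on bounded intervals,
\[
\frac{f(t)}{\varepsilon}\to f_0(t)=\sum_{i=1}^k\theta^{4i}\chi(t\theta^{-2i}),\qquad \chi(y)=\frac{d}{dy}\bigl[y(1-e^{-y})^4\bigr].
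\]
Here $0\le\chi(y)\le5\min(1,y^4)$, $\chi(\infty)=1$, and $\chi(y)\sim5y^4$ as $y\to0$. So for $2\le j\le k$ and $x>0$,
\[
\theta^{4-4j}f_0(\theta^{2j-1}x)\to1+5x^4\qquad\text{as }\theta\to\infty,
\]
and the convergence is bounded on bounded intervals.

For the limit $1+5x^4$, the expression $\widetilde D$ equals $x-2x^5+\frac59x^9$. It has signs $+,-,+$ at $x=\frac12,1,2$. These signs are unaffected by rescaling $f$ or time. Choosing $\theta$ large and then $\varepsilon$ small, we obtain a system of $5k$ components with $\N(\widetilde\J)\ge2k-2$.
\end{example}

\section{Recognizing Monotone Systems}

In this section all rates equal $1$. A system is given by a monotone Boolean circuit for its structure function. This includes fault trees and lists of minimal cut sets.

A GapP function is a difference of two \#P functions, and PP is the class of problems that ask whether a GapP function is positive. We use the following facts.
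\begin{itemize}
\item Deciding whether a Boolean circuit accepts more than half of its inputs is PP-complete, and PP is closed under complement \cite{gill}.
\item GapP is closed under uniform sums of exponentially many terms and uniform products of polynomially many terms \cite{ffk}. It is therefore closed under determinants of polynomial size.
\item PP is closed under polynomial-time truth-table reductions \cite{fr}.
\end{itemize}

\begin{theorem}\label{thm:pp}
For coherent systems of i.i.d.\ exponential components, each of the following problems is PP-complete under polynomial-time many-one reductions:
\begin{itemize}
\item[(i)] deciding whether $T$ is DREX;
\item[(ii)] deciding whether $T$ is IFR, that is, whether $\psi$ is increasing.
\end{itemize}
Both remain PP-complete when the minimal cut sets are listed explicitly and each has two elements.
\end{theorem}

\begin{proof}
\emph{Hardness.} Take a circuit with gates of fan-in one or two, and with $g$ nodes (inputs and gates) in all. Suppose that it accepts $N_1$ inputs and rejects $N_0$. We may assume $N_0\ge1$. Indeed, add two inputs $p,q$, and output the old value if $p=0$ and $q$ otherwise; this doubles $N_1-N_0$. We construct a system that is IFR if $N_1\le N_0$ and is not DREX if $N_1>N_0$.

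We start from the usual consistency graph (as in \cite{fglss}). For each node, take one vertex for every admissible assignment of values to that node and its immediate predecessors. Join two vertices if they give different values to some node. The graph has $\nu\le4g$ vertices. Its independent sets have at most $g$ vertices, and those with exactly $g$ vertices correspond bijectively to the inputs of the circuit.

Replace each vertex by a series block of $d=4\nu+6$ components. Add two single-component vertices, joined to each other and to every vertex of the output node that gives this node the value $1$. Let the system fail once two adjacent vertices have failed. It has $n_0=\nu d+2$ components, all of them relevant, and every minimal cut set has two elements. Its survival function is
\[
S_0=\sum_Iz^{d(\nu-|I|)}(1-z^d)^{|I|}\,w_I(z).
\]
Here $I$ runs over the independent sets of the original graph, $w_I=z^2$ if $I$ contains an accepting vertex of the output node, and $w_I=2z-z^2$ otherwise. Hence
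\[
S_0=z^{d(\nu-g)+1}P_0,\qquad P_0=N_0(2-z)+N_1z+E(z),
\]
where $z^d$ divides $E$, and $\|P_0\|\le M=3^{\nu+1}$. The computation that gave \eqref{eq:pairs} shows that the hazard rate $\lambda_0$ of this system satisfies
\begin{equation}\label{eq:hard}
\bigl|P_0^2\lambda_0'-2N_0(N_0-N_1)z\bigr|\le\tfrac12n_0^2M^2z^d .
\end{equation}

Suppose that $N_1\le N_0$. For $z\le\frac12$, the choice of $d$ gives $M^2z^d\le z^2$ and $P_0\ge\frac12$. Then \eqref{eq:hard} gives $\lambda_0'\ge-2n_0^2z^2$.

For $z\ge\frac12$, let $h$ be the multi-affine reliability function, evaluated at $(z,\dots,z)$. Monotonicity gives $z\partial_ih\le h$ and $z^2\partial_i\partial_jh\le h$, so $S_0''\le n_0^2S_0$. Hence $\lambda_0'=\lambda_0^2-S_0''/S_0\ge-n_0^2$. In both ranges,
\[
\lambda_0'\ge-4n_0^2z^2 .
\]

Now connect the system in series with $2n_0^2$ independent copies of the module
\[
\max\bigl(\min(X_1,X_2),\min(X_3,X_4)\bigr),
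\]
whose minimal cut sets also have two elements. The hazard rate of each module has derivative $8z^2/(2-z^2)^2\ge2z^2$. Hazard rates add in series, so the resulting system is IFR, and hence DREX, when $N_1\le N_0$.

If instead $N_1>N_0$, then \eqref{eq:hard} gives $\lambda'=\frac{N_0-N_1}{2N_0}z+O(z^2)$ as $z\to0$. So $\lambda'<0$ for all large $t$, and by \eqref{eq:D} the system is neither IFR nor DREX. The construction takes polynomial time.

\emph{Membership.} Let $p(z)$ be $(2n)!\,D$ for problem (i) and $\Phi$ for problem (ii). We must decide whether $p\ge0$ on $[0,1]$. By \eqref{eq:S} and \eqref{eq:pairs}, $p$ is an integer polynomial of degree at most $2n$ with $p(0)=0$. Its coefficients are GapP functions of the input, with bit length polynomial in $n$.

A negative minimum of $p$ on $[0,1]$ is either the integer $p(1)$ or a nonzero root of the resultant $\operatorname{Res}_z(p',y-p)$. This resultant is a nonzero integer polynomial in $y$ whose coefficients have polynomial bit length. So there is a fixed polynomial $b(n)$ such that any negative minimum is at most $-2^{-b(n)}$. Consequently, $p\ge0$ on $[0,1]$ if and only if
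\[
p^*(x)=(1+x^2)^{2n}\Bigl[1+2^{b(n)+1}p\Bigl(\frac{x^2}{1+x^2}\Bigr)\Bigr]
\]
has no real zero.

The number of distinct real zeros of $p^*$ can be read off, in polynomial time, from the signs of its leading coefficient and of the signed subresultant coefficients of $p^*$ and its derivative \cite[Section 4.2]{bpr}. These are determinants of polynomial size whose entries are GapP functions. We ask in parallel for the signs of all coefficients of $p^*$, and for the signs of these determinants for every possible degree of $p^*$. This is a truth-table reduction to PP, so both problems belong to PP.
\end{proof}

\begin{remark}
By Toda's theorem \cite{toda}, neither problem lies in NP or in coNP unless the polynomial hierarchy collapses. In particular, barring such a collapse, Samaniego's criterion has no equivalent form that can be checked in polynomial time from the minimal cut sets. The cut size two cannot be lowered: if all minimal cut sets are singletons, the system is a series system and $T$ is exponential.
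\end{remark}

\section{Conclusion}

For coherent systems of independent exponential components with rates in $\{1,\dots,R\}$, the largest number of turning points of the REX and of the hazard rate has order $n\sqrt R$, provided that $R\le2^{\gamma n}$ with $\gamma<1/3$ fixed. For arbitrary rates this number is exponential in $n$, while the PEX has only $O(n^2\log n)$ turning points. For identical components, recognizing DREX or IFR is PP-complete, so easily checked conditions can be expected to be only sufficient or only necessary.

Three questions remain open. The first is the true exponential rate in Corollary \ref{cor:main}(ii). The second is the true order for the PEX, which lies between $n$ and $n^2\log n$ by Example \ref{ex:past} and Theorem \ref{thm:past}. The third is the complexity of recognizing IPEX.

\begin{thebibliography}{99}
\small
\bibitem{barlow} R. E. Barlow and F. Proschan, \emph{Statistical Theory of Reliability and Life Testing}, Holt, Rinehart and Winston, 1975.
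\bibitem{bpr} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{bem} Z. W. Birnbaum, J. D. Esary and A. W. Marshall, A stochastic characterization of wear-out for components and systems, \emph{Ann. Math. Statist.} 37 (1966), 816--825.
\bibitem{bp} A. Bloch and G. P\'olya, On the roots of certain algebraic equations, \emph{Proc. London Math. Soc.} 33 (1932), 102--114.
\bibitem{bek} P. Borwein, T. Erd\'elyi and G. K\'os, Littlewood-type problems on $[0,1]$, \emph{Proc. London Math. Soc.} 79 (1999), 22--46.
\bibitem{brown} J. Brown, Maximal intervals of decrease and inflection points for node reliability, arXiv:2103.13923.
\bibitem{ep} J. D. Esary and F. Proschan, Relationship between system failure rate and component failure rates, \emph{Technometrics} 5 (1963), 183--189.
\bibitem{fglss} U. Feige, S. Goldwasser, L. Lov\'asz, S. Safra and M. Szegedy, Interactive proofs and the hardness of approximating cliques, \emph{J. ACM} 43 (1996), 268--292.
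\bibitem{ffk} S. Fenner, L. Fortnow and S. Kurtz, Gap-definable counting classes, \emph{J. Comput. System Sci.} 48 (1994), 116--148.
\bibitem{fr} L. Fortnow and N. Reingold, PP is closed under truth-table reductions, \emph{Inform. and Comput.} 124 (1996), 1--6.
\bibitem{gill} J. Gill, Computational complexity of probabilistic Turing machines, \emph{SIAM J. Comput.} 6 (1977), 675--695.
\bibitem{gm} C. Graves and D. Milan, Reliability polynomials having arbitrarily many inflection points, \emph{Networks} 64 (2014), 1--5.
\bibitem{gunturk} C. S. G\"unt\"urk, One-bit sigma-delta quantization with exponential accuracy, \emph{Comm. Pure Appl. Math.} 56 (2003), 1608--1630.
\bibitem{jn} M. Jacob and F. Nazarov, The Newman algorithm for constructing polynomials with restricted coefficients and many real roots, arXiv preprint, 2024.
\bibitem{kamari} O. Kamari and F. Buono, On extropy of past lifetime distribution, arXiv:2009.02056.
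\bibitem{kayid} M. Kayid, Further results involving residual and past extropy with their applications, arXiv:2406.14985.
\bibitem{lad} F. Lad, G. Sanfilippo and G. Agr\`o, Extropy: complementary dual of entropy, \emph{Statist. Sci.} 30 (2015), 40--58.
\bibitem{pb} J. S. Provan and M. O. Ball, The complexity of counting cuts and of computing the probability that a graph is connected, \emph{SIAM J. Comput.} 12 (1983), 777--788.
\bibitem{qiu} G. Qiu and K. Jia, The residual extropy of order statistics, \emph{Statist. Probab. Lett.} 133 (2018), 15--22.
\bibitem{sam} F. J. Samaniego, On closure of the IFR class under formation of coherent systems, \emph{IEEE Trans. Reliab.} 34 (1985), 69--72.
\bibitem{schur} I. Schur, Untersuchungen \"uber algebraische Gleichungen I, \emph{Sitzungsber. Preuss. Akad. Wiss., Phys.-Math. Kl.} (1933), 403--428.
\bibitem{toda} S. Toda, PP is as hard as the polynomial-time hierarchy, \emph{SIAM J. Comput.} 20 (1991), 865--877.
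\bibitem{toomaj} A. Toomaj, M. Hashempour and N. Balakrishnan, Extropy: characterizations and dynamic versions, \emph{J. Appl. Probab.} 60 (2023), 1333--1351.
\bibitem{valiant} L. G. Valiant, The complexity of enumeration and reliability problems, \emph{SIAM J. Comput.} 8 (1979), 410--421.
\end{thebibliography}

\end{document}
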